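# A sharp trade-off between memory and convergence rate for splitting methods with constant momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izuchukwu, Amilo, Sadri, Yao and Yao added a momentum vector with constant coefficients to the reflected forward–backward method and left its rate of convergence open. We determine how much such momentum can achieve. We consider convergent splitting methods for monotone inclusions that use fixed linear coefficients, store $p\ge2$ vectors and make one forward evaluation per iteration. The residual is measured at the evaluation points. Let $f$ be a target rate with $\sqrt t f(t)$ nonincreasing and $tf(t)$ nondecreasing. We find, up to absolute constant factors, the least $\Lambda$ for which such a method has normalized residual at most $\Lambda f(i)$ at every iteration $i\le N$. For $f(t)=1/t$ and fixed $p$, it has order $N^{1/(2p-2)}$. For $1/2<\alpha<1$, keeping the rate $i^{-\alpha}$ up to iteration $N$ with a sufficiently large fixed constant takes $\log\log N/\log\frac1{2\alpha-1}+O(1)$ vectors. The lower bound holds for affine problems in the plane. A reflected method with $p-2$ moving averages matches it for nonlinear problems in Hilbert space.

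**MSC:** 47H05, 47J25, 65K15, 90C60

**Keywords:** Monotone inclusion; Reflected forward–backward method; Momentum; Lower bound; Loewner matrix

## 1. Introduction

Let $\mathcal V$ be a real Hilbert space, let $\mathcal J:\mathcal V\to2^{\mathcal V}$ be maximal monotone, and let $\mathcal K:\mathcal V\to\mathcal V$ be monotone and $L$-Lipschitz. We study the problem
$$\text{find } e\in\mathcal V\text{ such that }0\in(\mathcal J+\mathcal K)e.\tag{1.1}$$
It includes composite convex minimization, convex–concave saddle point problems and monotone variational inequalities.

The forward–backward method can fail on (1.1) when $\mathcal K$ is not cocoercive. Tseng's method [2] repairs this with a second evaluation of $\mathcal K$. The forward-reflected-backward method [3] and the reflected forward–backward method [4,5] need only one. Writing $J_\sigma=(I+\sigma\mathcal J)^{-1}$, the latter is
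$$m_{i+1}=J_\sigma\big(m_i-\sigma\mathcal K(2m_i-m_{i-1})\big).$$
To speed it up, Izuchukwu et al. [1] added a moving average of the iterates:
$$m_{i+1}=J_\sigma\Big(\frac{m_i+\varrho q_i}{1+\varrho}-\sigma\mathcal K(2m_i-m_{i-1})\Big),\qquad q_{i+1}=\frac{m_{i+1}+\varrho q_i}{1+\varrho}.\tag{1.2}$$
They established weak convergence for $\sigma L<1/4$ and $\varrho$ below a bound that never exceeds $1/8$, and left the rate open. A similar average occurs in the golden ratio algorithm [6]. In machine learning, several averages have been combined [7], and the weight of an average has been separated from its decay rate [8].

The reflected gradient method has last-iterate residual $O(i^{-1/2})$ on monotone variational inequalities [9]. With coefficients that change with $i$, reflected methods reach $O(1/i)$ using a few stored vectors [9–11], and this order is optimal [12]. The storage needed by methods with varying coefficients is studied in [13].

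For constant coefficients, the closest earlier result is due to Golowich, Pattathil and Daskalakis [14]. In the framework of [15], they proved an asymptotic lower bound of order $i^{-1/2}$ for each fixed stationary multistep method on monotone games. Its constants depend on the method, so it does not say how long a faster rate can last or how this depends on storage. For quadratic minimization, Yarotsky [16] showed that stationary methods with infinite memory improve the exponent, and approximated them by methods with finite memory.

This leaves a question raised by the form of (1.2): how much does each additional momentum vector buy? Let $\Lambda_p(f,N)$ be the best constant with which a convergent stationary method, storing $p\geq2$ vectors and evaluating $\mathcal K$ once per iteration, follows the rate $f$ at its first $N$ evaluation points. Section 2 gives the precise definitions. If $\sqrt t f(t)$ is nonincreasing and $tf(t)$ is nondecreasing, we prove that
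$$\Lambda_p(f,N)\asymp\min\Big\{\sum_{j=1}^k\frac1{f(t_j)\sqrt{t_{j-1}t_j}}\ :\ k\le p-1,\ \ 1=t_0\le t_1\le\dots\le t_k=N\Big\}.\tag{1.3}$$
The implied constants do not depend on $p$, $f$ or $N$. To our knowledge, no matching bounds of this kind were known.

Method (1.2) stores three vectors. For $f(t)=1/t$, formula (1.3) shows that the best constant with three vectors has order $N^{1/4}$. Method (1.2), started from equal initial vectors with $\sigma L\le1$, has a constant of at least $\sqrt N/60$ for every $\varrho$. The optimal order is reached once the weight of $q_i$ is chosen independently of its decay rate.

Section 3 proves the upper bound in (1.3), and Section 4 proves the lower bound. Section 5 treats power rates. Appendix A determines the rate of (1.2).

## 2. Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbol $\asymp$ means equality up to such factors, and $\asymp_\alpha$ allows them to depend on $\alpha$. The open unit disc is $\mathbb D$ and the imaginary unit is $\mathrm i$.

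**Assumption 2.1.** $\mathcal J$ is maximal monotone, $\mathcal K$ is monotone and $L$-Lipschitz, and $(\mathcal J+\mathcal K)^{-1}(0)\neq\emptyset$.

Let $D$ be the distance from the starting point $m_0$ to the solution set. We use the residual
$$\operatorname{res}(x)=L\|x-J_{1/L}(x-\mathcal Kx/L)\|.$$
It equals $\|\mathcal Kx\|$ when $\mathcal J=0$. Since resolvents are nonexpansive, it is $3L$-Lipschitz and is at most $\operatorname{dist}(0,(\mathcal J+\mathcal K)x)$.

**Definition 2.2.** A *stationary $p$-vector method* passes $p$ vectors of $\mathcal V$ from each iteration to the next. Initially they are fixed real multiples of $m_0$. Every iteration runs the same finite list of operations, made up of:

- linear combinations with fixed real coefficients;
- resolvents of $\mathcal J$ with fixed parameters;
- exactly one evaluation of $\mathcal K$.

Let $x_i$ be the point at which $\mathcal K$ is evaluated in iteration $i\ge1$. The method is *convergent* if $\{x_i\}$ converges weakly to a solution whenever Assumption 2.1 holds. Its *worst-case residual* is
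$$R_i=\sup\frac{\operatorname{res}(x_i)}{LD},$$
where the supremum is over all problems satisfying Assumption 2.1 and all starting points with $D>0$.

**Definition 2.3.** Let $N\ge2$ be an integer. A function $f:[1,N]\to(0,\infty)$ is *admissible* if $\sqrt t f(t)$ is nonincreasing and $tf(t)$ is nondecreasing. Such a function is continuous. For $p\ge2$, set
$$\Lambda_p(f,N)=\inf\max_{1\le i\le N}\frac{R_i}{f(i)}.$$
The infimum is over convergent stationary $p$-vector methods, whose coefficients may depend on $L$, $f$ and $N$. Also set
$$\operatorname{cost}(t,t')=\frac1{f(t')\sqrt{tt'}},$$
and let $S_p(f,N)$ be the minimum in (1.3), taken over real $t_j$.

Note that $S_p(\lambda f,N)=S_p(f,N)/\lambda$ for $\lambda>0$.

**Lemma 2.4** ([17]). *Let $\emptyset\ne\mathcal Q\subset\mathcal V$. Suppose that $\lim\|m_i-e\|$ exists for every $e\in\mathcal Q$ and that every weak sequential cluster point of $\{m_i\}$ lies in $\mathcal Q$. Then $\{m_i\}$ converges weakly to a point of $\mathcal Q$.*

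The next two facts are classical; see [18] and [19], respectively.

**Lemma 2.5.** *Let $h$ map the open right half-plane holomorphically into itself and be real on $(0,\infty)$. Then*
$$|h'(r)|\le\frac{h(r)}r\quad(r>0),\qquad \frac{\operatorname{Re}h(s)}{|h(s)|}\ge\frac{\operatorname{Re}s}{|s|}\quad(\operatorname{Re}s>0).$$

**Proof.** Apply the Schwarz–Pick lemma at $r$, and to the pair $s,\bar s$. □

**Lemma 2.6.** *Let $g$ be a quotient of polynomials of degree at most $k$. Away from its poles, put*
$$\ell(u,u')=\frac{g(u)-g(u')}{u-u'},\qquad \ell(u,u)=g'(u).$$
*Then every Loewner matrix $(\ell(u_i,u'_j))_{i,j}$ has rank at most $k$.*

**Proof.** Write $g=g_1/g_2$ in lowest terms. Then $g_2(u)g_2(u')\ell(u,u')$ is a polynomial of degree at most $k-1$ in each variable. □

**Lemma 2.7.** *Let $X(z)=\sum_{l\geq0} X_lz^l$ satisfy $|X(z)|\le1/(1-|z|)$ in $\mathbb D$. Let $1\le n\le n'$ be integers, and suppose that $|X_l|\le\delta$ for $n<l<2n'$. If $\epsilon:=1-|z|\ge1/(2n')$, then*
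$$\epsilon|X(z)|\le17n\epsilon+\delta+16n'\epsilon\exp(-n'\epsilon).$$

**Proof.** Let $V_n(z)=\sum_l\min\{1,(2-l/n)_+\}X_lz^l$ be the de la Vallée Poussin mean. It is twice one Fejér mean minus another, so $|V_n|\le6n$ on the circle $|z|=1-1/(2n)$. Its degree is less than $2n$. The maximum principle, applied to $z^{1-2n}V_n$ outside this circle, gives
$$|V_n|\le6n\big(1-\tfrac1{2n}\big)^{1-2n}\le17n\quad\text{in }\mathbb D.$$
The function $X-V_n$ is divisible by $z^n$ and is bounded by $8n$ on the same circle. Hence $|X-V_n|\le16n|z|^n$ inside it. Now write $X=V_n+(V_{n'}-V_n)+(X-V_{n'})$, and note that the coefficients of the middle term have modulus at most $\delta$. □

## 3. Description of the method and its convergence analysis

**Algorithm 3.1.** *Reflected forward–backward method with $d$ averages.*

Let $\sigma>0$ and $\varrho_1,\dots,\varrho_d\ge0$, and let $c_0,\dots,c_d\ge0$ have sum $1$. Put $m_{-1}=q_0^1=\dots=q_0^d=m_0$. For $i\ge1$, compute
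$$\begin{cases}w_i=c_0m_{i-1}+\sum_{j=1}^dc_jq_{i-1}^j,\\ x_i=2m_{i-1}-m_{i-2},\\ m_i=J_\sigma(w_i-\sigma\mathcal Kx_i),\\ q_i^j=(m_i+\varrho_jq_{i-1}^j)/(1+\varrho_j),\quad 1\le j\le d.\end{cases}$$

**Description of Algorithm 3.1.** This is a stationary $(d+2)$-vector method. Method (1.2) with equal initial vectors is the case $d=1$, $\varrho_1=\varrho$, $c_1=\varrho/(1+\varrho)$. There a long average necessarily has a large weight. We will give long averages small weights.

Put $\varrho_0=0$, $\theta_j=\varrho_j/(1+\varrho_j)$, and $m_i=m_0$ for $i\le0$. Then $w_i=\sum_{l\ge1}a_lm_{i-l}$, where (with $0^0=1$)
$$a_l=\sum_{j=0}^dc_j(1-\theta_j)\theta_j^{l-1},\qquad\sum_la_l=1,\qquad\mu:=\sum_lla_l=\sum_{j=0}^dc_j(1+\varrho_j).$$
We work under the conditions
$$\sigma L\le\tfrac14,\qquad a_1\ge\tfrac9{10},\qquad\mu\le2.\tag{3.1}$$

For a bounded sequence $y=(y_i)_{i\in\mathbb Z}$ in $\mathcal V$, write $\Delta y_i=y_i-y_{i-1}$ and
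$$(Py)_i=\sum_{l\ge1}a_l(y_i-y_{i-l}),\qquad\Gamma_i(y)=\sum_{l\ge1}a_l\|y_i-y_{i-l}\|^2,$$
$$E_i(y)=\sum_{l\ge0}\Big(\sum_{l'>l}a_{l'}\Big)\|y_{i-l}\|^2.$$
Expanding the squares gives
$$2\langle(Py)_i,y_i\rangle=E_i(y)-E_{i-1}(y)+\Gamma_i(y).\tag{3.2}$$
This is a discrete form of a standard identity for equations with memory [20].

Let $Q(y)=\sum_{i\in\mathbb Z}\Gamma_i(y)$. For finitely supported $y$ with Fourier series $\hat y$, Parseval's identity gives
$$Q(y)=\frac1{2\pi}\int_{-\pi}^{\pi}2\psi(|1-e^{\mathrm i\omega}|)\|\hat y(\omega)\|^2d\omega,\qquad\psi(s)=\sum_{j=0}^d\frac{c_j(1+\theta_j)s^2}{2((1-\theta_j)^2+\theta_js^2)}.\tag{3.3}$$
On $(0,\infty)$, the function $\psi$ is nondecreasing and $\psi(s)/s^2$ is nonincreasing. Moreover,
$$\psi(s)\ge\tfrac12c_0s^2,\qquad\psi(s)\ge\tfrac14c_j\min\{1,(1+\varrho_j)^2s^2\}.\tag{3.4}$$

The first lemma adapts the energy argument of [4,5,1].

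**Lemma 3.2.** *Under Assumption 2.1 and (3.1), every solution $e$ satisfies*
$$\sup_i\|m_i-e\|^2+Q(m)\le C\|m_0-e\|^2.$$
*Moreover, $\{m_i\}$ and $\{x_i\}$ converge weakly to the same solution.*

**Proof.** Translate $e$ to $0$, and move the constant $\mathcal Ke$ from $\mathcal K$ to $\mathcal J$. This preserves the iteration and gives $\mathcal K0=0\in\mathcal J0$. Put $v_i=\Delta m_i$ and $F_i=\sigma\mathcal Kx_i$. For $i\ge1$,
$$m_i-x_i=\Delta v_i,\qquad-(Pm)_i-F_i\in\sigma\mathcal Jm_i.$$
Monotonicity therefore gives, for $i\ge2$,
$$\langle(Pm)_i,m_i\rangle\le-\langle F_i,m_i\rangle\le-\langle F_i,\Delta v_i\rangle,\qquad\langle(Pv)_i,v_i\rangle\le-\langle\Delta F_i,v_i\rangle.$$
The two final right-hand sides add up to
$$-\langle F_i,v_i\rangle+\langle F_{i-1},v_{i-1}\rangle-\langle\Delta F_i,\Delta v_i\rangle.$$
Since $\Delta x_i=v_{i-1}+\Delta v_{i-1}$ and $\sigma L\le1/4$,
$$2|\langle\Delta F_i,\Delta v_i\rangle|\le\tfrac12\|v_{i-1}\|^2+\tfrac12\|\Delta v_{i-1}\|^2+\tfrac14\|\Delta v_i\|^2.$$
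Define
$$W_i=E_i(m)+E_i(v)+2\langle F_i,v_i\rangle+\tfrac12\|v_i\|^2+\tfrac12\|\Delta v_i\|^2.$$
By (3.2) and $a_1\ge9/10$, for $i\geq2$,
$$W_i-W_{i-1}+\Gamma_i(m)+\Gamma_i(v)\le\tfrac12\|v_i\|^2+\tfrac34\|\Delta v_i\|^2\le\tfrac59\Gamma_i(m)+\Gamma_i(v).$$
Thus $W_i+\frac49\Gamma_i(m)\le W_{i-1}$. Also $\|F_i\|\le\frac14(\|m_i\|+\|\Delta v_i\|)$, which gives $W_i\ge\frac34\|m_i\|^2$. Finally, $\|m_1\|\le\frac54\|m_0\|$ gives $W_1+\Gamma_1(m)\le C\|m_0\|^2$. The estimate follows.

In particular $v_i\to0$. By dominated convergence, $(Pm)_i\to0$ and $W_i-\mu\|m_i\|^2\to0$. Hence $\|m_i-e\|$ converges for each solution $e$. Put $\varepsilon_i=\sigma(\mathcal Km_i-\mathcal Kx_i)$. Then
$$\varepsilon_i-(Pm)_i\in\sigma(\mathcal J+\mathcal K)m_i,\qquad\|\varepsilon_i\|\le\tfrac14\|\Delta v_i\|.\tag{3.5}$$
Since $\mathcal J+\mathcal K$ is maximal monotone, every weak cluster point is a solution. Lemma 2.4 and $m_i-x_i\to0$ finish the proof. □

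The next lemma turns a lower bound on $\psi$ into a last-iterate rate.

**Lemma 3.3.** *Suppose that Assumption 2.1 and (3.1) hold. Let $f$ be admissible, with*
$$f(1)\ge1,\qquad t\,\psi(f(t))\ge\tfrac1{40}\quad(1\le t\le N).\tag{3.6}$$
*Then, for $1\le i\le N$,*
$$\|m_i-x_i\|+\sigma\operatorname{dist}(0,(\mathcal J+\mathcal K)m_i)\le Cf(i)D.$$

**Proof.** If $D=0$, the iterates are constant. Otherwise translate the nearest solution to $0$ and rescale the norm so that $D=1$. By Lemma 3.2, $\|m_i\|\le C$ and $Q(m)\le C$. Note that $f(t)\ge1/t$.

Let $n$ maximize $\|v_i\|/f(i)$ over $1\le i\le N$. We show that $\|v_n\|\le Cf(n)$. This is clear for bounded $n$, so we may assume that $n$ exceeds a large absolute constant.

Put $y_i=i^2v_i$ and $z_i=iv_i$ for $1\le i\le n$, and extend both by zero. Write $\|\cdot\|_2$ for the $\ell^2(\mathbb Z)$ norm, and let $Z=Q(y)^{1/2}$. The identity $\Delta y_{n+1}=-y_n$, the choice of $n$ and the monotonicity of $tf(t)$ give
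$$\|y_n\|\le\|\Delta y\|_2\le\sqrt{10/9}\,Z,\qquad\|z\|_2\le\|y_n\|/\sqrt n.\tag{3.7}$$
It suffices to prove $Z\le Cn^2f(n)$, so we may also assume $Z\ge n$.

*Step 1: a weighted energy estimate.* Summing (3.2) gives $Z^2/2=\sum_{i=1}^n\langle(Py)_i,y_i\rangle$. For $1\le i\le n$,
$$(Py)_i=i^2(Pv)_i+2\sum_lla_lz_{i-l}+\sum_ll^2a_lv_{i-l}.\tag{3.8}$$
The second term has $\ell^2$ norm at most $2\mu\|z\|_2\le CZ/\sqrt n$.

For the third term, the sequence $l^2(1-\theta)\theta^{l-1}$ is unimodal. It is bounded by $1/(1-\theta)$, because $l\theta^{(l-1)/2}\le1+\theta+\dots+\theta^{l-1}$. So $(l^2a_l)$, extended by zero at $l=0$, has total variation at most $2\mu$. Summation by parts bounds the third term by $C$. Its $\ell^2$ norm on $[1,n]$ is therefore at most $C\sqrt n\le CZ/\sqrt n$.

For the first term, (3.5) and monotonicity give $\langle(Pv)_i,v_i\rangle\le\langle\Delta\varepsilon_i,v_i\rangle$ for $i\ge2$. Set $\varepsilon_0=0$ and bound the term $i=1$ by a constant. Summation by parts yields
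$$\sum_{i=1}^ni^4\langle(Pv)_i,v_i\rangle\le C+\sum_{i=1}^n\langle\varepsilon_i,\,i^2y_i-(i+1)^2y_{i+1}\rangle.$$
For $1\le i\le n$ we have
$$i^2\|\Delta v_i\|\le\|\Delta y_i\|+3\|z_{i-1}\|,$$
$$\|i^2y_i-(i+1)^2y_{i+1}\|\le i^2\big(\|\Delta y_{i+1}\|+6\|z_{i+1}\|\big).$$
By (3.5) and (3.7), the last sum is at most
$$\tfrac14(\|\Delta y\|_2+6\|z\|_2)^2\le\tfrac5{18}(1+6/\sqrt n)^2Z^2\le\tfrac13Z^2.$$
Altogether, $Z^2/6\le C+C\|y\|_2Z/\sqrt n$. Since $Z\ge n$ is large, there is an absolute $C_1\geq1$ with
$$Z\le C_1\|y\|_2/\sqrt n.\tag{3.9}$$

*Step 2: interpolation.* Let $[i]=\min\{\max\{i,0\},n\}$ and $u_i=[i]^2(m_{[i]}-m_n)$. Then $y=\Delta u-\zeta$, where $\zeta_i=(2i-1)(m_{i-1}-m_n)$ on $[1,n]$ and $\zeta_i=0$ elsewhere. Thus $\|\zeta\|_2\le Cn^{3/2}$. Also
$$\|u_i-u_{i-l}\|\le n^2\|m_{[i]}-m_{[i-l]}\|+C([i]^2-[i-l]^2).$$
The difference $m_{[i]}-m_{[i-l]}$ equals $m_i-m_{i-l}$ for $i\le n$, and is nonzero for at most $l$ indices $i>n$. Furthermore, $\sum_i([i]^2-[i-l]^2)^2\le ln^4$. Hence
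$$Q(u)\le Cn^4(Q(m)+\mu)\le Cn^4.$$

Fix $s_0>0$. At frequencies with $|1-e^{\mathrm i\omega}|\ge s_0$, estimate $y$ by (3.3). At the other frequencies use $y=\Delta u-\zeta$, together with $s^2\le s_0^2\psi(s)/\psi(s_0)$ for $s\le s_0$. This gives
$$\|y\|_2\le\frac{Z+s_0Q(u)^{1/2}}{\sqrt{2\psi(s_0)}}+Cn^{3/2}.$$
Take $B=80C_1^2$ and $s_0=f(n/B)\le Bf(n)$. By (3.6), $2\psi(s_0)\ge4C_1^2/n$. Now (3.9) gives $Z\le Z/2+Cn^2f(n)+Cn$, and so $Z\le Cn^2f(n)$.

*Step 3: the residual.* We have proved $\|v_i\|\le Cf(i)$ for $1\le i\le N$. Consequently $\|\Delta v_i\|\le Cf(i)$. We also have $\|m_i-m_{i-l}\|\le Clf(i)$. For $l\le i/2$ this follows by summing the increments, and for $l>i/2$ it follows from boundedness and $f(i)\ge1/i$. Hence $\|(Pm)_i\|\le C\mu f(i)$, and (3.5) completes the proof. □

**Theorem 3.4.** *Let $p\ge2$ and let $f$ be admissible on $[1,N]$. There are parameters with $d\le p-2$ and $\sigma=1/(4L)$ for which Algorithm 3.1 is convergent and, under Assumption 2.1, satisfies*
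$$\operatorname{res}(x_i)+\operatorname{dist}(0,(\mathcal J+\mathcal K)m_i)\le C\,S_p(f,N)f(i)\,LD\qquad(1\le i\le N).$$

**Proof.** Multiply $f$ by a constant so that $S_p(f,N)=1$. Take a minimizing chain $t_0,\dots,t_k$, and put $\beta_j=\operatorname{cost}(t_j,t_{j+1})$ for $0\le j<k$. Then $\sum_j\beta_j=1$. By admissibility,
$$f(t)\ge\frac1{\beta_j\sqrt{t_jt}}\qquad(t_j\le t\le t_{j+1}).\tag{3.10}$$
In particular $f(1)\ge1$. Let $d=k-1$. For $1\le j\le d$, choose
$$c_j=\frac1{10t_j},\qquad1+\varrho_j=\beta_jt_j\qquad\text{if }\beta_jt_j\ge1,\tag{3.11}$$
and $c_j=\varrho_j=0$ otherwise. Then $\sum_{j\ge1}c_j(1+\varrho_j)\le1/10$. So $c_0=1-\sum_{j\geq1}c_j\ge9/10$, and (3.1) holds.

Let $t\in[t_j,t_{j+1}]$. If $j=0$ or $\beta_jt_j<1$, then (3.10) gives $f(t)\ge t^{-1/2}$, and (3.6) follows from the first bound in (3.4). Otherwise $(1+\varrho_j)^2f(t)^2\ge t_j/t$, and the second bound in (3.4) gives $\psi(f(t))\ge1/(40t)$. Now apply Lemmas 3.2 and 3.3 and the Lipschitz continuity of $\operatorname{res}$. □

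## 4. The lower bound

Fix a convergent stationary $p$-vector method with $p\geq2$, and rescale the operators so that $L=1$. We attach to the method a rational function of degree at most $p-1$. Fast convergence on a time interval forces this function to have a large derivative at a corresponding point. The rank of its Loewner matrix then limits the number of well-separated points of this kind.

### 4.1. The test problems

Take $\mathcal V=\mathbb C\cong\mathbb R^2$ and
$$\mathcal J=0,\qquad\mathcal Kx=\frac{x+1}b,\qquad m_0=0,\qquad b\in\Omega:=\{b:\operatorname{Re}b>0,\ |b|>1\}.\tag{4.1}$$
Assumption 2.1 holds, with $D=1$. Let $R_i^0=\sup_{b\in\Omega}|\mathcal Kx_i|$, so that $R_i^0\le R_i$.

All resolvents are now the identity. The stored vectors $\xi_i\in\mathbb C^p$ therefore obey
$$x_i=\mathsf c^{\mathsf T}\xi_{i-1},\qquad\xi_i=\mathsf A\xi_{i-1}+\mathsf b\,\mathcal Kx_i,\qquad\xi_0=0,$$
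with real $\mathsf A,\mathsf b,\mathsf c$ that do not depend on the problem. In particular $R_1^0=1$. Put $H(z)=-\mathsf c^{\mathsf T}(z^{-1}I-\mathsf A)^{-1}\mathsf b$. Then $H(0)=0$, and taking generating functions gives
$$\sum_{i\ge1}(\mathcal Kx_i)z^{i-1}=\frac1{(1-z)(H(z)+b)}.\tag{4.2}$$

Since $\mathcal Kx_i\to0$, the left side is holomorphic in $\mathbb D$. Hence
$$-H(z)\notin\Omega\qquad(z\in\mathbb D).\tag{4.3}$$
A rational function takes all sufficiently large values near a pole, so $H$ has no pole in $\mathbb D$. Multiplying (4.2) by $1-z$ and letting $z\uparrow1$ shows that $H$ has a pole at $1$. By (4.3) and the open mapping theorem, $\operatorname{Re}H>-1$ in $\mathbb D$.

Define
$$s=\frac{1-z}{1+z},\qquad h(s)=1+H(z),\qquad G(r)=rh(r),\qquad\eta(r)=1+\frac{rh'(r)}{h(r)}.$$
Lemma 2.5 applies to $h$, and we have $h(1)=1$ and $h(0+)=\infty$. Thus
$$0\le\eta\le2,\qquad G'=h\eta\ge0,\qquad0<G\le1\quad\text{on }(0,1].\tag{4.4}$$

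For $\operatorname{Re}\beta>0$, set
$$X_\beta(z)=\frac\beta{(1-z)(h(s)+\beta)}.$$
By (4.2) with $b=1+\beta$, its coefficient of $z^l$ has modulus at most $|\beta|R^0_{l+1}$. By Lemma 2.5,
$$|h+\beta|=|\beta||h|\,|h^{-1}+\beta^{-1}|\ge|\beta|\frac{\operatorname{Re}h}{|h|}\ge|\beta|\frac{\operatorname{Re}s}{|s|}.$$
Consequently
$$|X_\beta(z)|\le\frac{|1+z|}{1-|z|^2}\le\frac1{1-|z|}.\tag{4.5}$$

### 4.2. Fast convergence forces a large derivative

**Lemma 4.1.** *There are absolute constants $\kappa\in(0,1)$ and $M\ge8$ with the following property. Let $t\ge1$, $r\in(0,1]$ and $y\ge\max_{[r,1]}h$. If $yR_i^0\le\kappa$ for all integers $i\in[t,Mt]$, then*
$$t\,r\,\eta(r)\ge\kappa.$$

**Proof.** Take $\kappa=10^{-9}$, and suppose that $\eta(r)<\tau:=\kappa/(tr)$. We first find $z\in\mathbb D$ and $\beta$ with $\operatorname{Re}\beta>0$ such that
$$|\beta|\le4y,\qquad\frac\kappa{50}\le t(1-|z|)\le96\kappa,\qquad(1-|z|)|X_\beta(z)|\ge\frac1{38400}.\tag{4.6}$$

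If $\tau>1/48$, take $s=48\kappa/t\in(r,1)$ and $\beta=h(s)$. Then $s\le1-z\le2s$ and $(1-z)X_\beta(z)=1/2$, so (4.6) holds.

If $\tau\le1/48$, consider the self-map of $\mathbb D$ given by
$$\chi(\zeta)=\frac{h(s)-h(r)}{h(s)+h(r)},\qquad s=r\,\frac{1-\zeta}{1+\zeta}.$$
It satisfies $\chi'(0)=1-\eta(r)$. The nonnegative function
$$\omega\mapsto1-\operatorname{Re}\big(e^{-\mathrm i\omega}\chi((1-\tau)e^{\mathrm i\omega})\big)$$
therefore has mean $1-(1-\tau)(1-\eta(r))\le2\tau$. So it is at most $6\tau$ at some $\omega$ with $\pi/3\le|\omega|\le2\pi/3$.

Put $\zeta=(1-\tau)e^{\mathrm i\omega}$ and $w=\chi(\zeta)$. Then $1-|w|^2\le12\tau$ and $|w-e^{\mathrm i\omega}|^2\le12\tau\le1/4$. Hence the four numbers $|1\pm\zeta|$ and $|1\pm w|$ lie in $[1/2,2]$. Since $h(s)=h(r)(1+w)/(1-w)$, we obtain
$$|s|\le4r,\qquad\frac{\tau r}4\le\operatorname{Re}s\le8\tau r,\qquad|h(s)|\le4y,\qquad\frac{\operatorname{Re}h(s)}{|h(s)|}\le48\tau.$$
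The identities $1-z=2s/(1+s)$ and $1-|z|^2=4\operatorname{Re}s/|1+s|^2$ now give
$$|1-z|\le8r,\qquad \tau r/50\le1-|z|\le32\tau r.$$
With $\beta=\overline{h(s)}$,
$$|X_\beta(z)|=\frac{|h(s)|}{2|1-z|\operatorname{Re}h(s)}\ge\frac1{768\tau r}.$$
This proves (4.6) in the second case.

By (4.5), we may apply Lemma 2.7 to $X_\beta$ with $n=\lceil t\rceil$, $n'=\lfloor Mt/2\rfloor$ and $\delta=4\kappa$, provided $M$ is large. With $a=n'(1-|z|)\ge M\kappa/200$, it gives
$$\frac1{38400}\le3268\kappa+16a\exp(-a).$$
This is false for a sufficiently large absolute $M$. □

### 4.3. Counting the stored vectors

**Theorem 4.2.** *For every convergent stationary $p$-vector method with $p\ge2$, and every admissible $f$ on $[1,N]$,*
$$\max_{1\le i\le N}\frac{R_i^0}{f(i)}\ge c\,S_p(f,N).$$

**Proof.** After scaling $f$, we may assume that $R_i^0\le f(i)$ for $i\le N$. We must prove $S_p(f,N)\le C$.

Put $\phi(t)=1/(\sqrt t f(t))$. Then $\phi$ is continuous and nondecreasing, $\phi(t)/\sqrt t$ is nonincreasing, and $\phi(1)\le1$. Also
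$$\operatorname{cost}(t,t')=\phi(t')/\sqrt t.$$
Let $A$ be a sufficiently large absolute constant. If $N<M$ or $\phi(N/M)<A$, the chain $1,N$ has cost at most $\sqrt MA$, and we are done.

Otherwise define grid points $\nu_l=\min\{t:\phi(t)=2^lA\}$ for $0\le l\le l^*$, where $l^*$ is the largest integer with $2^{l^*}A\le\phi(N/M)$. They satisfy $\nu_l\le N/M$ and $\nu_{l+1}\ge4\nu_l$.

*Step 1: consequences of Lemma 4.1.* For $t\in[\nu_0,N/M]$, put
$$y(t)=\kappa/f(t)=\kappa\sqrt t\,\phi(t)\ge\kappa A\ge12.$$
Let $r(t)$ be the largest $r\in(0,1)$ with $h(r)=y(t)$, and let $\gamma(t)=G(r(t))=r(t)y(t)$. Both $r$ and $\gamma$ are nonincreasing, and $0<\gamma\le1$.

On $[r(t),1]$ we have $h\le y(t)$. Lemmas 4.1 and 2.5 therefore give
$$G'(r)\ge\frac{\kappa h(r)}{tr}\ge\frac\kappa t|h'(r)|\qquad(r(t)\le r\le1).\tag{4.7}$$
Evaluating at $r(t)$, and using $G'\le2h$ and $\gamma\le1$ for the second bound below, we find
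$$G'(r(t))\ge\frac{\kappa^3\phi(t)^2}{\gamma(t)},\qquad\operatorname{cost}(t,t)\le\frac2{\kappa^2}\le A.\tag{4.8}$$
For $l<l^*$, integrate (4.7) with $t=4\nu_l$ from $r(4\nu_l)$ to $r(\nu_l)$. Since $y(4\nu_l)\ge2y(\nu_l)$, this gives
$$\gamma(\nu_l)-\gamma(\nu_{l+1})\ge\frac{\kappa y(\nu_l)}{4\nu_l}=\frac{\kappa^2}8\operatorname{cost}(\nu_l,\nu_{l+1})>\frac{\operatorname{cost}(\nu_l,\nu_{l+1})}A.\tag{4.9}$$

*Step 2: a chain of bounded cost.* Set $t_0=1$ and $t_1=\nu_0$. Given $t_j$ with $j\ge1$, let $t_{j+1}$ be the first grid point $\nu>t_j$ for which
$$\operatorname{cost}(t_j,\nu)\ge A\big(\gamma(t_j)-\gamma(\nu)\big).\tag{4.10}$$
Stop at $t_n$ when there is no such point.

By (4.9), the grid point immediately after $t_j$ fails this test. So the grid point immediately before $t_{j+1}$ exceeds $t_j$ and fails it too. One grid step doubles the cost, and hence
$$\operatorname{cost}(t_j,t_{j+1})\le2A\big(\gamma(t_j)-\gamma(t_{j+1})\big).$$
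These costs add up to at most $2A$. The first step has $\operatorname{cost}(t_0,t_1)=A$. For the last step,
$$\operatorname{cost}(t_n,N)\le2\sqrt M\operatorname{cost}(t_n,\nu_{l^*})\le2\sqrt MA.$$
Here we used the failure of (4.10) if $t_n<\nu_{l^*}$, and (4.8) otherwise.

Thus the chain $t_0,\dots,t_n,N$ has $n+1$ steps and cost at most $(3+2\sqrt M)A$. It remains to prove $n\le p-2$. Suppose instead that $n\ge k:=p-1$.

*Step 3: a nonsingular Loewner matrix.* Introduce
$$u=\frac s{1-s}=\frac{z^{-1}-1}2,\qquad g(u)=uH(z).$$
As a function of $u$, $H$ has degree at most $p$, vanishes at infinity and has a pole at $0$. So $g$ is a quotient of polynomials of degree at most $k$. For $s=r\in(0,1)$,
$$g(u)=G(r)-u(1-G(r)),\qquad g'(u)=(1-r)G'(r)-(1-G(r)).\tag{4.11}$$

For $1\le j\le k$, let $r_j,y_j,\gamma_j,\phi_j$ denote the values at $t_j$, and put
$$u_j=\frac{r_j}{1-r_j},\qquad\lambda_j=\frac{\kappa^3\phi_j^2}{2\gamma_j}\ge2.$$
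Let $\mathsf L=(\ell(u_i,u_j))_{i,j\le k}$ be the Loewner matrix of $g$. It is real and symmetric. Since $r_j\le1/12$, (4.8) and (4.11) give $\mathsf L_{jj}\ge\lambda_j$.

For $i<j$, we have $u_j/u_i\le r_j/r_i\le y_i/y_j\le1/4$. By (4.11) and $\gamma_j\le\gamma_i$,
$$|\mathsf L_{ij}|\le\frac{2(\gamma_i-\gamma_j)}{r_i}+2,\qquad\sqrt{\lambda_i\lambda_j}\ge\frac{\kappa^3\phi_i\phi_j}{2\gamma_i}=\frac{\kappa^2\phi_j}{2r_i\sqrt{t_i}}.$$
Both $\phi_l$ and $\sqrt{t_l}$ at least double with each step of the chain. So (4.10) gives
$$\gamma_i-\gamma_j\le\frac1A\sum_{l=i+1}^j\frac{\phi_l}{\sqrt{t_{l-1}}}\le\frac{(j-i)2^{1-(j-i)}}A\cdot\frac{\phi_j}{\sqrt{t_i}}.$$
Together with $\phi_i\phi_j\ge A^22^{j-i}$, these estimates imply
$$\frac{|\mathsf L_{ij}|}{\sqrt{\lambda_i\lambda_j}}\le\Big(\frac{8(j-i)}{\kappa^2A}+\frac4{\kappa^3A^2}\Big)2^{-(j-i)}.$$
For large $A$, the normalized off-diagonal entries have absolute sum at most $1/2$ in every row, whatever $k$ is. Therefore
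$$\mathsf L\succeq\tfrac12\operatorname{diag}(\lambda_1,\dots,\lambda_k).\tag{4.12}$$

*Step 4: the method diverges on a test problem.* By Lemma 2.6, the matrix $\mathsf L$ already has the largest possible rank. We show that this contradicts (4.3).

Choose $r_*\in(r_1,1)$ with $h(r_*)=3$, and put $u_*=r_*/(1-r_*)$. By (4.4), $\gamma_1\le3r_*\le1$. Using also $u_j\le2\gamma_1/y_1$ and $\phi_j\geq2^{j-1}A$, we get
$$u_*\le\tfrac12,\qquad g(u_*)=2u_*,\qquad0\le g(u_j)\le3u_*,\qquad u_j\le\tfrac12u_*,$$
$$\sum_j\frac1{\lambda_j}\le\frac{3\gamma_1}{\kappa^3A^2}\le\frac{9u_*}{\kappa^3A^2}.$$

Take a complex $u$ with $|u|=u_*$ and $\operatorname{Re}u=-u_*^2/2$. Then $|1+2u|>1$. So $z=1/(1+2u)$ lies in $\mathbb D$, and $u$ is not a pole of $g$. Write $g(u)=2u_*(1+\epsilon)$ with $\epsilon\in\mathbb C$. The bounds above give
$$|\ell(u,u_j)|\le4(1+|\epsilon|),\qquad|\ell(u_j,u_*)|\le4,\qquad|\ell(u,u_*)|\ge|\epsilon|.$$

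Border $\mathsf L$ with a row for $u$ and a column for $u_*$. The resulting matrix is singular by Lemma 2.6, so its Schur complement vanishes:
$$\ell(u,u_*)=\sum_{i,j}\ell(u,u_i)(\mathsf L^{-1})_{ij}\,\ell(u_j,u_*).$$
By (4.12) and the Cauchy–Schwarz inequality,
$$|\epsilon|\le32(1+|\epsilon|)\sum_j\frac1{\lambda_j}\le\frac{288}{\kappa^3A^2}(1+|\epsilon|)u_*.$$
For large $A$, this forces $|\epsilon|\le u_*/4$. Since $H(z)=g(u)/u=2(1+\epsilon)\bar u/u_*$, we obtain
$$\operatorname{Re}H(z)\le-u_*+2|\epsilon|<0,\qquad|H(z)|\ge2(1-|\epsilon|)>1.$$
This contradicts (4.3). Hence $n\le p-2$, and the proof is complete. □

## 5. Results and discussion

Theorems 3.4 and 4.2 together give the main result.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, for all integers $p,N\ge2$ and every admissible $f$ on $[1,N]$,*
$$c\,S_p(f,N)\le\Lambda_p(f,N)\le C\,S_p(f,N).$$

For power rates the minimum can be evaluated.

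**Corollary 5.2.** *Let $p,N\ge2$.*

(a) *With $k=\min\{p-1,\lceil\log N\rceil\}$,*
$$\Lambda_p(t^{-1},N)\asymp kN^{1/(2k)}.$$

(b) *For $1/2<\alpha<1$,*
$$\Lambda_p(t^{-\alpha},N)\asymp_\alpha N^{e_p(\alpha)},\qquad e_p(\alpha)=\frac{1-\alpha}{(2\alpha-1)^{-(p-1)}-1}.$$

(c) *Fix $1/2<\alpha<1$ and a constant $\Lambda$ that is sufficiently large in terms of $\alpha$. As $N\to\infty$, the least $p$ for which a convergent stationary $p$-vector method has $R_i\le\Lambda i^{-\alpha}$ for all $i\le N$ is*
$$\frac{\log\log N}{\log\frac1{2\alpha-1}}+O_{\alpha,\Lambda}(1).$$

**Proof.** (a) The costs are $\sqrt{t_j/t_{j-1}}$, and their product is $\sqrt N$. By the arithmetic–geometric mean inequality, $S_p=\min_{k\le p-1}kN^{1/(2k)}$. The expression being minimized decreases up to $k=\frac12\log N$ and increases afterwards. It has order $\log N$ for $\frac12\log N\le k\le\lceil\log N\rceil$.

(b) Put $b=1/(2\alpha-1)$ and $B_k=b+\dots+b^k$. The costs $\beta_j=t_j^{\alpha-1/2}t_{j-1}^{-1/2}$ satisfy
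$$\log t_j=b(2\log\beta_j+\log t_{j-1}),\qquad\log N=2\sum_{j=1}^kb^{k+1-j}\log\beta_j.\tag{5.1}$$
Hence $\max_j\beta_j\ge N^{1/(2B_k)}\ge N^{1/(2B_{p-1})}=N^{e_p(\alpha)}$.

Conversely, take $k=p-1$ and let
$$j_0=B_k^{-1}\sum_{j=1}^k j\,b^{k+1-j}\le\frac b{b-1}.$$
Choose $\beta_j=2^{j_0-j}N^{e_p(\alpha)}$, and define $t_j$ by the recursion in (5.1) with $t_0=1$. Then $t_k=N$ and $\sum_j\beta_j\le2^{b/(b-1)}N^{e_p(\alpha)}$. To obtain an increasing chain, keep only the successive record values of $t_j$, stop at the first one that is at least $N$, and replace it by $N$. This does not increase the cost.

(c) By (b), the bound requires $b^{p-1}\ge c_{\alpha,\Lambda}\log N$. Conversely, if $b^{p-1}-1\ge\log N$, then $S_p$ is bounded in terms of $\alpha$, and Theorem 3.4 supplies the method. □

**Table 1.** Order of the best constant $\Lambda_p(f,N)$.

| Target rate | $p=2$ | $p=3$ | $p=4$ | $p=5$ |
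|---|---|---|---|---|
| $i^{-1}$ | $N^{1/2}$ | $N^{1/4}$ | $N^{1/6}$ | $N^{1/8}$ |
| $i^{-3/4}$ | $N^{1/4}$ | $N^{1/12}$ | $N^{1/28}$ | $N^{1/60}$ |

The column $p=3$ corresponds to the storage used by (1.2). For $N\ge4$, the chain $1,\sqrt N,N$ and formula (3.11) give
$$d=1,\qquad\sigma=\frac1{4L},\qquad c_1=\frac1{10\sqrt N},\qquad1+\varrho_1=\frac{\sqrt N}2.$$
With these parameters, $R_i\le CN^{1/4}/i$ for all $i\le N$. No convergent stationary three-vector method improves the order of the factor $N^{1/4}$.

For reflected methods, the lower bound also applies to the iterates $m_i$. On the affine problems (4.1), we have $|\mathcal Kx_i|\le2|\mathcal Km_{i-1}|+|\mathcal Km_{i-2}|$. So a bound $|\mathcal Km_{i-1}|\le\Lambda f(i)$ for $1\le i\le N$ on these problems implies $R_i^0\le4\Lambda f(i)$.

## 6. Conclusion and future research

For admissible rates, Theorem 5.1 determines up to absolute constants what a convergent stationary method with one forward evaluation can achieve with a given number of stored vectors. Moving averages of the kind used in [1] attain this limit when their weights and decay rates are chosen separately.

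We have not tried to optimize the absolute constants. The lower bound does not cover several forward evaluations per iteration, adaptive coefficients, or an arbitrary output sequence distinct from the evaluation points. It would be interesting to find the corresponding trade-offs in those settings.

## Appendix A. Effect of the momentum parameter in method (1.2)

The following result shows that no choice of $\varrho$, even one depending on the horizon, improves the worst-case order of (1.2).

**Proposition A.1.** *Consider (1.2) with equal initial vectors, that is, Algorithm 3.1 with $d=1$, $\varrho_1=\varrho$ and $c_1=\varrho/(1+\varrho)$.*

(a) *For all $\varrho\ge0$, $0<\sigma\le1/L$ and $n\ge1$, we have $R_n\ge1/(60\sqrt n)$.*

(b) *If Assumption 2.1 holds, $\sigma L\le1/4$ and $\varrho\le1/3$, then for all $n\geq1$,*
$$\operatorname{res}(x_n)+\operatorname{dist}(0,(\mathcal J+\mathcal K)m_n)\le\frac{CD}{\sigma\sqrt n}.$$

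The range in (b) contains that of [1, Theorem 3.4].

**Proof.** Put $\theta=\varrho/(1+\varrho)$.

(a) Let $Y_1,Y_2,\dots$ be independent random variables with $\mathbb P(Y_j=l)=a_l$. Then
$$\mathbb EY_1=\mu=\frac{1-\theta+\theta^2}{1-\theta}\ge\frac3{4(1-\theta)},\qquad\mathbb EY_1^2\le\frac2{(1-\theta)^2}\le4\mu^2.$$
For $i\geq1$, let $T_i\le i$ be the first index at which the partial sum of the $Y_j$ reaches or exceeds $i$, and let $\Sigma_i$ be that partial sum. Wald's identities give
$$\mathbb E(\Sigma_i-\mu T_i)^2\le4\mu^2i,\qquad\mathbb E(\Sigma_i-i)^2\le\mathbb E\sum_{j\le T_i}Y_j^2\le4\mu^2i.$$
Hence $\mathbb E|T_i-i/\mu|\le4\sqrt i$.

On $\mathbb C$, take $\mathcal K=0$, $\mathcal Jx=\mathrm i\epsilon x/\sigma$ and $m_0=1$, where $\epsilon=1/(20\sqrt n)$. The iteration becomes $m_i=(1+\mathrm i\epsilon)^{-1}\sum_la_lm_{i-l}$. Conditioning on $Y_1$ shows that $m_i=\mathbb E(1+\mathrm i\epsilon)^{-T_i}$.

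The number $\lambda=\log(1+\mathrm i\epsilon)$ satisfies $|\lambda|\le\epsilon$ and $0\le\operatorname{Re}\lambda\le\epsilon^2/2$. So, for $1\le i\le n$,
$$1\ge|m_i|\ge|\exp(-\lambda i/\mu)|-4\epsilon\sqrt i\ge\exp(-1/800)-\tfrac15\ge\tfrac34.$$
It follows that $|x_n|\ge1/2$, and
$$\operatorname{res}(x_n)=\frac{L\epsilon|x_n|}{\sqrt{\sigma^2L^2+\epsilon^2}}\ge\frac L{60\sqrt n}.$$

(b) Here $\theta\le1/4$, so $a_1=1-\theta^2\ge15/16$, $c_0\ge3/4$ and $\mu\le2$. By (3.4), Lemma 3.3 applies with $f(t)=t^{-1/2}$ and any $N$. □

## References

[1] Izuchukwu C, Amilo D, Sadri K, Yao HR, Yao JC. Application of a reflected forward backward splitting method with momentum to a fractional-order lung cancer model. Commun Nonlinear Sci Numer Simul 2025;151:109055.

[2] Tseng P. A modified forward–backward splitting method for maximal monotone mappings. SIAM J Control Optim 2000;38:431–46.

[3] Malitsky Y, Tam MK. A forward–backward splitting method for monotone inclusions without cocoercivity. SIAM J Optim 2020;30:1451–72.

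[4] Malitsky Y. Projected reflected gradient methods for monotone variational inequalities. SIAM J Optim 2015;25:502–20.

[5] Cevher V, Vũ BC. A reflected forward–backward splitting method for monotone inclusions involving Lipschitzian operators. Set-Valued Var Anal 2021;29:163–74.

[6] Malitsky Y. Golden ratio algorithms for variational inequalities. Math Program 2020;184:383–410.

[7] Lucas J, Sun S, Zemel R, Grosse R. Aggregated momentum: stability through passive damping. In: ICLR; 2019.

[8] Ma J, Yarats D. Quasi-hyperbolic momentum and Adam for deep learning. In: ICLR; 2019.

[9] Cai Y, Zheng W. Accelerated single-call methods for constrained min-max optimization. In: ICLR; 2023.

[10] Boţ RI, Nguyen DK, Zong C. Fast reflected forward-backward algorithm: achieving fast convergence rates for convex optimization with linear cone constraints. J Sci Comput 2025;105:73.

[11] Li J, Sun D, Wang H, Zhang L, Zhao W. Accelerated reflected splitting with degenerate preconditioning for monotone inclusions. 2026, arXiv:2611.36293.

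[12] Yoon T, Ryu EK. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In: ICML; 2021.

[13] Vernimmen P, Glineur F, Goujaud B, Taylor AB. Limited-memory first-order methods: identification, reconstruction, $H$-duality and application to optimized methods. 2026, arXiv:2611.21611.

[14] Golowich N, Pattathil S, Daskalakis C. Tight last-iterate convergence rates for no-regret learning in multi-player games. In: NeurIPS; 2020. arXiv:2010.13724.

[15] Arjevani Y, Shalev-Shwartz S, Shamir O. On lower and upper bounds in smooth and strongly convex optimization. J Mach Learn Res 2016;17(126):1–51.

[16] Yarotsky D. Corner gradient descent. 2025, arXiv:2504.12519.

[17] Opial Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull Am Math Soc 1967;73:591–7.

[18] Brune O. Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency. J Math and Phys 1931;10:191–236.

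[19] Antoulas AC, Anderson BDO. On the scalar rational interpolation problem. IMA J Math Control Inform 1986;3:61–88.

[20] Zacher R. Boundedness of weak solutions to evolutionary partial integro-differential equations with discontinuous coefficients. J Math Anal Appl 2008;348:137–49.
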